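\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,xspace,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\cupd}{\texttt{CUP}\xspace}
\newcommand{\elim}{\texttt{Elim}\xspace}
\newcommand{\mm}{\texttt{MM}\xspace}
\newcommand{\trsm}{\texttt{TRSM}\xspace}
\newcommand{\blk}[4]{M_{#1..#2}^{#3..#4}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{examp}{Example}

\begin{document}
\begin{frontmatter}

\title{Rank-sensitive Gaussian elimination:\\
a short proof for the in-place CUP decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \cupd decomposition of a matrix over a field exhibits a column echelon
form, and with it the row rank profile. Jeannerod, Pernet and Storjohann showed
how to compute it in place, not counting the workspace of matrix products. For
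an $m\times n$ matrix of rank $r$ this takes $O(mnr^{\omega-2})$ arithmetic
operations and $O(mn)$ zero tests, where $\omega>2$ is a feasible exponent for
matrix multiplication. We give a short, self-contained proof. We keep their
arithmetic but move the data as soon as a pivot is found. Correctness then
comes down to one identity for a single row, and nothing has to be merged after
the recursive calls. The cost bound follows because one of the two halves of a
block of rows holds at most half of its pivots; no concavity inequality and no
restriction on the dimensions is needed. We also recover the in-place
transformations to echelon and reduced echelon form and, for square nonsingular
input, upper bounds with the same leading constants.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In exact linear algebra, Gaussian elimination is expected to tell which rows of
a matrix are independent of the rows above them. The list of these rows is the
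row rank profile. It can be read off a \cupd decomposition $A=CUP$, in which
$C$ is in column echelon form, $U$ is unit upper triangular and $P$ is a
permutation matrix. The same factors lead to the determinant, the nullspace and
the inverse.

We work over an arbitrary field, and fix $\omega$ with $2<\omega\le3$ such that
two $d\times d$ matrices can be multiplied with $O(d^\omega)$ arithmetic
operations. Matrix multiplication is treated as a black box. As in
\citet{JPS13}, an algorithm is \emph{in place} if it overwrites its input with
its matrix output and stores only $O(1)$ further field elements outside that
black box.

Elimination was reduced to matrix multiplication by \citet{BH74}, and for
arbitrary rank by \citet{IMH82}. Rank-sensitive bounds are due to \citet{SM98},
\citet{Sto00} and \citet{Jea06}, and an in-place variant to \citet{DGP08}. The
following theorem of \citet{JPS13} combines the two features. Part~1 is their
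main result, and parts~2 and~3 complete it.

\begin{thm}\label{thm:main}
Let $A$ be an $m\times n$ matrix over a field, of unknown rank $r$, and let
$\omega>2$ be as above.
\begin{enumerate}
\item A \cupd decomposition of $A$, its rank and its row rank profile can be
computed in place with $O(mnr^{\omega-2})$ arithmetic operations and at most
$mn$ zero tests.
\item The same holds for a transformation of $A$ to column echelon form, and
for a transformation to reduced column echelon form.
\item Suppose that $m=n=r$ and that a product of order $d$ costs
$C_\omega d^\omega+o(d^\omega)$. Then these three computations cost at most
$Kn^\omega+o(n^\omega)$, where $K$ is respectively
\[
2^\omega\kappa,\quad(2^\omega+4)\kappa,\quad2(2^\omega+4)\kappa,
\qquad\text{with }\kappa=\frac{C_\omega}{(2^\omega-2)(2^\omega-4)}.
\]
\end{enumerate}
\end{thm}

Later proofs of the bound $O(mnr^{\omega-2})$ were given by \citet{DPS13}, who
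split the matrix into quadrants, and by \citet{Sol25}, who splits it into two
blocks of rows. There, as in the original proof, each recursive call returns a
factorization with its own permutations, and these have to be assembled.

The aim of this article is a simpler proof of Theorem~\ref{thm:main}, using
nothing beyond elementary linear algebra. It rests on two observations.
\begin{enumerate}
\item If each column swap is applied at once to the whole array, and each row
of $U$ is stored at once where it belongs, there is nothing to assemble. It is
enough to follow one row of the matrix (Proposition~\ref{prop:correct}).
\item One half of a block of rows holds at most half of its pivots. This alone
gives the rank-sensitive bound, for all dimensions, and also bounds every
auxiliary routine (Propositions~\ref{prop:halving} and~\ref{prop:cost}).
\end{enumerate}

\subsection{Notation and definitions}

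We use the indexing of \citet{JPS13}. Indices start at zero, $a..b$ stands for
$\{a,\dots,b-1\}$, and $\blk{a}{b}{c}{d}$ is the block of $M$ with rows $a..b$
and columns $c..d$. Blocks may be empty, and an operation involving an empty
block does nothing. The \emph{halves} of an interval $p..q$ of length at least
two are $p..h$ and $h..q$, where $h=\lfloor(p+q)/2\rfloor$. The rows of $I_n$
are $e_0,\dots,e_{n-1}$. We put $\alpha=\omega-2>0$.

\subsection{Organization of the article}

Section~\ref{sec:review} recalls the decomposition. Section~\ref{sec:algo}
gives the algorithm, proves it correct and derives the echelon
transformations. Section~\ref{sec:discussion} treats time, space and leading
constants, and compares the argument with earlier ones. A reader interested
only in part~1 of the theorem can skip Sections~\ref{ssec:transf}
and~\ref{ssec:constants}.

\section{Review of the \cupd decomposition}\label{sec:review}

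The \emph{row rank profile} of a matrix of rank $r$ is the first, in
lexicographic order, of the increasing lists of $r$ indices of independent
rows. A matrix is in \emph{column echelon form}, with \emph{pivot rows}
$i_0<\dots<i_{r-1}$, if for $t<r$ the first nonzero entry of column $t$ is in
row $i_t$, and all other columns are zero. The form is \emph{reduced} if row
$i_t$ equals $e_t$ for every $t<r$.

A \emph{\cupd decomposition} of an $m\times n$ matrix $A$ is a factorization
\[
A=CUP,\qquad U=\begin{bmatrix}U_1&U_2\\&I_{n-r}\end{bmatrix},
\]
where $C$ is in column echelon form with $r$ pivot rows, $U_1$ is unit upper
triangular and $P$ is a permutation matrix. The pivot rows and the first $r$
columns of $C$ form a nonsingular lower triangular matrix, which we call $L$.

\begin{prop}\label{prop:profile}
In a \cupd decomposition, $r$ is the rank of $A$ and $[i_0,\dots,i_{r-1}]$ is
its row rank profile.
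\end{prop}

\begin{proof}
Since $UP$ is invertible, the same sets of rows are independent in $A$ and in
$C$. The matrix $C$ has $r$ nonzero columns and contains $L$, so its rank is
$r$ and its pivot rows are independent. The rows above $i_t$ vanish from column
$t$ on, so they have rank at most $t$. Hence independent rows
$j_0<\dots<j_{r-1}$ satisfy $j_t\ge i_t$ for all $t$.
\end{proof}

As $C$ vanishes above the diagonal, the entries of the first $r$ rows of $U$
that lie above the diagonal can be kept there. The resulting $m\times n$ array
is written $[C\backslash U]$.

\section{Elimination with delayed updates: algorithm and reductions}
\label{sec:algo}

This section deals with correctness. Costs are left to
Section~\ref{sec:discussion}.

\subsection{Building blocks: \mm and \trsm}

The black box \mm performs $Z\leftarrow Z\pm XY$, where $Z$ overlaps neither
$X$ nor $Y$. The standard triangular solve \trsm \citep[see][]{DGP08} performs
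$B\leftarrow BT^{-1}$ for an invertible upper triangular $T$. If $T$ has order
one, it divides $B$ by $T$. Otherwise it halves the indices, writing
$T=\left[\begin{smallmatrix}T_1&V\\&T_2\end{smallmatrix}\right]$ and
$B=[B_1\ B_2]$, and does
\[
B_1\leftarrow B_1T_1^{-1},\qquad B_2\leftarrow B_2-B_1V,\qquad
B_2\leftarrow B_2T_2^{-1}.
\]
This works in place and reads only the triangle of $T$. For a unit triangular
$T$ the divisions are skipped and the diagonal is not read. Transposing, or
reversing the order of the indices, gives the variants with $T$ on the left or
lower triangular.

\subsection{The elimination algorithm}

Algorithm~\ref{alg:elim} acts on a global array $M$, initially $A$, and a
global pivot counter $k$, initially $0$. It is started as $\elim(0,m)$. The
recursive calls return nothing.

\begin{algorithm}[ht]
\DontPrintSemicolon
\uIf{$q-p\ge2$}{
  $h\leftarrow\lfloor(p+q)/2\rfloor$;\quad $s\leftarrow k$\;
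  $\elim(p,h)$\;
  \tcp{\footnotesize $T$: the unit upper triangular matrix stored in
  $\blk{s}{k}{s}{k}$}
  $\blk{h}{q}{s}{k}\leftarrow\blk{h}{q}{s}{k}\,T^{-1}$\label{l:trsm}\;
  $\blk{h}{q}{k}{n}\leftarrow\blk{h}{q}{k}{n}
     -\blk{h}{q}{s}{k}\,\blk{s}{k}{k}{n}$\label{l:mm}\;
  $\elim(h,q)$\;
}
\ElseIf{$M_{p,j}\ne0$ for some $j\ge k$}{
  swap columns $k$ and $j$ of $M$, and record the swap\label{l:swap}\;
  divide $M_p^{k+1..n}$ by $M_{p,k}$, then exchange it with
     $M_k^{k+1..n}$\label{l:store}\;
  $i_k\leftarrow p$;\quad $k\leftarrow k+1$\label{l:count}\;
}
\caption{$\elim(p,q)$}\label{alg:elim}
\end{algorithm}

Throughout the run we read $M$ as $[C\backslash U]$. That is, for $t<k$ we put
\[
u_t=e_t+\sum_{j>t}M_{t,j}\,e_j,
\]
and $C$ is $M$ with the entries used by these vectors replaced by zeros. Let
$P^T$ be the product of the column swaps made so far, and let $a_i$ be row $i$
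of $AP^T$.

\begin{defn}
Row $i$ \emph{has level} $\ell$, where $\ell\le k$, if
\begin{equation}\label{eq:level}
a_i=\sum_{t<\ell}C_{i,t}\,u_t+\sum_{t\ge\ell}C_{i,t}\,e_t .
\end{equation}
The second sum is the \emph{remainder} of the row at that level.
\end{defn}

At the start every row has level $0$. The goal is to make all remainders zero.

\begin{examp}
Let $A$ be $8\times5$, with first pivot rows $0$ and $2$. When $\elim(3,4)$
starts, $k=2$ and the array is as follows. Here $u$ marks an entry of some
$u_t$, $*$ a coefficient of some $u_t$ in~\eqref{eq:level}, $\overline{*}$ a
pivot, and $\circ$ an entry of a remainder.
\[
\begin{array}{l|ccccc|l}
\text{row }0&\overline{*}&u&u&u&u&\text{level }1\\
\text{row }1&*&0&u&u&u&\text{level }1\\
\text{row }2&*&\overline{*}&0&0&0&\text{level }2\\
\text{row }3&*&*&\circ&\circ&\circ&\text{level }2\\
\text{rows }4..8&\circ&\circ&\circ&\circ&\circ&\text{level }0
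\end{array}
\]
\end{examp}

\begin{prop}\label{prop:correct}
After $\elim(0,m)$ we have $M=[C\backslash U]$ for a \cupd decomposition
$A=CUP$ with pivot rows $i_0,\dots,i_{k-1}$.
\end{prop}

\begin{proof}
Call $\elim(i,i+1)$ the \emph{visit} of row $i$, and let $\ell_i$ be the value
of $k$ when it ends. Rows are visited in increasing order and a visit raises
$k$ by at most one, so the $u_t$ are stored in visited rows only. We prove two
claims by induction along the run.
\begin{enumerate}
\item[(a)] When a call $\elim(p,q)$ starts, rows $p..q$ have level $k$.
\item[(b)] After its visit, row $i$ of $C$ never changes, and it has level
$\ell_i$ with remainder zero.
\end{enumerate}
The array is modified by three kinds of steps.

\emph{Swap (line~\ref{l:swap}).} Both columns have index at least $k$. The swap
therefore exchanges the same two coordinates in $a_i$, in each $u_t$ and in the
remainder, and fixes the $C_{i,t}$ with $t<\ell$. So it
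preserves~\eqref{eq:level}. The rows of $C$ already visited are zero in both
columns and do not change.

\emph{Update (lines~\ref{l:trsm}--\ref{l:mm}).} Only unvisited rows are
written. The vectors $u_s,\dots,u_{k-1}$ are the rows of $[0\ T\ V]$, with
$V=\blk{s}{k}{k}{n}$. The remainder of a row of level $s$, split in the same
way, is
\[
[0\ \ y\ \ z]=yT^{-1}\,[0\ \ T\ \ V]+[0\ \ 0\ \ z-yT^{-1}V].
\]
The update replaces $y$ by $yT^{-1}$ and $z$ by $z-yT^{-1}V$, so it brings the
row to level $k$.

\emph{New pivot (lines~\ref{l:store}--\ref{l:count}).} By~(a), row $p$ has
level $k$. If its remainder is zero, the visit does nothing and~(b) holds for
it. Otherwise, after the swap, the remainder is $C_{p,k}\,u$ for a vector $u$
with leading entry $1$ in column $k$, and $u$ is stored as $u_k$. Either $k=p$,
or $k<p$ and $M_k^{k+1..n}$ was zero by~(b). In both cases the only change to
$C$ is that row $p$ becomes zero beyond column $k$. So row $p$ gains one level
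and has remainder zero, and~\eqref{eq:level} is unaffected for the other rows.

These steps maintain~(b). Claim~(a) holds for $\elim(0,m)$ and passes from any
call to its first recursive call. During that call rows $h..q$ undergo swaps
only, so they keep level $s$. The update then brings them to level $k$, which
is~(a) for the second call.

At the end, let $U$ have rows $u_0,\dots,u_{k-1},e_k,\dots,e_{n-1}$. Then~(b)
says that $AP^T=CU$ and that $C_{i,t}=0$ for $t\ge\ell_i$. The inequality
$t\ge\ell_i$ holds if $t\ge k$, and also if $t<k$ and $i<i_t$. Since
$C_{i_t,t}\ne0$, the matrix $C$ is in column echelon form with pivot rows
$i_t$.
\end{proof}

\subsection{Echelon transformations from a \cupd decomposition}
\label{ssec:transf}

A \emph{transformation} of $A$ to a column echelon form $E$ is an identity
$AP^TX=E$ with $X$ invertible. The reductions below are those of
\citet{JPS13}, except that one recursion replaces their triangular inversions
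and triangular product in the reduced case.

\begin{prop}\label{prop:transf}
Let $A=CUP$ be a \cupd decomposition and let $Y=-U_1^{-1}U_2$. Then
$R=C\,\mathrm{Diag}(L^{-1},I_{n-r})$ is in reduced column echelon form, and
\[
AP^T\begin{bmatrix}U_1^{-1}&Y\\&I_{n-r}\end{bmatrix}=C,\qquad
AP^T\begin{bmatrix}(LU_1)^{-1}&Y\\&I_{n-r}\end{bmatrix}=R.
\]
Either transformation can be obtained in place from $[C\backslash U]$. The
first is stored as $[C\backslash U^{-1}]$, and the second as
$[(LU_1)^{-1}\ Y]$ above the non-pivot rows of $R$, in a known order.
\end{prop}

\begin{proof}
The identities follow from $AP^TU^{-1}=C$. Column $t$ of $R$ is a combination
of columns $t,t+1,\dots$ of $C$, and row $i_t$ of $R$ is $e_t$. So $R$ is in
reduced column echelon form.

One solve replaces $U_2$ by $Y$. Halve the indices $0..r$ and write
\[
U_1=\begin{bmatrix}U'&V\\&U''\end{bmatrix},\quad
L=\begin{bmatrix}L'&\\W&L''\end{bmatrix},\quad
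\begin{aligned}
\tilde V&=-(U')^{-1}V(U'')^{-1},\\ \tilde W&=-(L'')^{-1}W(L')^{-1}.
\end{aligned}
\]
Then $\tilde V$ and $\tilde W$ are the off-diagonal blocks of $U_1^{-1}$ and
$L^{-1}$. To invert $U_1$, replace $V$ by $\tilde V$ with two solves and recurse
on $U'$ and $U''$. In order one there is nothing to do. This gives the first
transformation.

For the second, exchange the first $t+1$ entries of rows $t$ and $i_t$, for
$t=0,\dots,r-1$ in turn. Before step $t$ only rows above $i_t$ have been
permuted, so both rows of $C$ vanish beyond column $t$. The step thus exchanges
them entirely, and it does not touch $U$. The array becomes
$\left[\begin{smallmatrix}L\backslash U_1&Y\\Z&0\end{smallmatrix}\right]$, and
the solve $Z\leftarrow ZL^{-1}$ gives the non-pivot rows of $R$. It remains to
replace $L\backslash U_1$ by
\[
U_1^{-1}L^{-1}=
\begin{bmatrix}
(L'U')^{-1}+\tilde V\tilde W&\tilde V(L'')^{-1}\\
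(U'')^{-1}\tilde W&(L''U'')^{-1}
\end{bmatrix}.
\]
In order one this is a scalar inversion. Otherwise, form $\tilde V$ and
$\tilde W$ with four solves, recurse on the upper left block, and add
$\tilde V\tilde W$ to it. Then finish the off-diagonal blocks with two more
solves and recurse on the lower right block.
\end{proof}

For nonsingular $A$ we have $R=I_n$, so row swaps turn the second
transformation into $A^{-1}$. The \texttt{LSP}, \texttt{LQUP}, \texttt{QLUP}
and Turing decompositions, as defined by \citet{JPS13}, arise from $C$, $U$,
$L$ and $R$ by scaling with the pivots and rearranging rows and columns, at a
cost of $O((m+n)r)$ arithmetic operations. Exchanging the roles of rows and
columns throughout gives the \texttt{PLE} decomposition and the column rank
profile.

\section{Discussion}\label{sec:discussion}

\subsection{Rank-sensitive time complexity}

Each of our recursions halves an interval of indices, and one estimate covers
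them all.

\begin{prop}\label{prop:halving}
Let some indices be marked, and let $\rho(I)$ be the number of marked indices
in an interval $I$. Suppose that a procedure, run on $I$, calls itself at most
once on each half of $I$ (and not at all if $|I|=1$), and otherwise performs at
most $\gamma|I|\rho(I)^\alpha$ operations. Then its total cost on $I$ is at
most $\lambda\gamma|I|\rho(I)^\alpha$, where $\lambda=3/(1-2^{-\alpha})$.
\end{prop}

\begin{proof}
We use induction on $|I|$; the case $|I|=1$ holds because $\lambda\ge1$. One
half $J$ of $I$ has $\rho(J)\le\rho(I)/2$, and like either half it has
$|J|\ge|I|/3$. So the recursive calls cost at most
\[
\lambda\gamma\,\rho(I)^\alpha\bigl(2^{-\alpha}|J|+|I|-|J|\bigr)
\le(\lambda-1)\,\gamma|I|\rho(I)^\alpha.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:cost}
On an $m\times n$ matrix of rank $r$, Algorithm~\ref{alg:elim} uses
$O(mnr^{\omega-2})$ arithmetic operations and at most $mn$ zero tests. The
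reductions of Proposition~\ref{prop:transf} use a further $O(mnr^{\omega-2})$
arithmetic operations.
\end{prop}

\begin{proof}
Let $1\le d\le\min(v,w)$. A product of blocks of dimensions at most $v\times d$
and $d\times w$ splits into at most $4vw/d^2$ products of order $d$, so it
costs $O(vwd^\alpha)$. Now take a solve of order $d$ with at most $v$
right-hand sides. Its call on $I$ spends $O(v|I|^{1+\alpha})$ operations
outside the recursion. Proposition~\ref{prop:halving}, with all indices marked,
bounds the solve by $O(vd^{1+\alpha})$.

For \elim, mark the $r$ pivot rows. In a call on $I=p..q$ the number $d=k-s$ is
at most $\rho(I)$, $|I|$ and $n$. The update therefore costs
\[
O(|I|d^{1+\alpha}+|I|nd^\alpha)\subseteq O(n|I|\rho(I)^\alpha).
\]
A visit makes at most $n$ divisions if its row is marked, and none otherwise.
Proposition~\ref{prop:halving} applies with $\gamma=O(n)$ and gives
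$O(mnr^\alpha)$. Each of the $m$ visits makes at most $n$ zero tests.

In the two inversions of Proposition~\ref{prop:transf}, a call on $I$ spends
$O(r|I|^{1+\alpha})$ operations outside the recursion, so marking all indices
gives $O(r^\omega)$. The other solves cost $O((m+n)r^{1+\alpha})$. Both bounds
are $O(mnr^\alpha)$, since $r\le\min(m,n)$.
\end{proof}

The second paragraph applies equally to the \cupd algorithm as written by
\citet{JPS13}. Its calls halve the rows and perform at most one solve and one
product, of the dimensions above. So their cost bound is also proved for their
own algorithm.

\subsection{Space complexity}

Apart from calls to \mm on blocks of $M$, our routines only test, exchange,
negate, divide or invert individual entries. Hence they are in place. The
integer data are the $r$ pivot rows, the $r$ recorded swaps and a stack of
depth $O(\log m)$. With Propositions~\ref{prop:profile}, \ref{prop:correct},
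\ref{prop:transf} and~\ref{prop:cost}, this proves parts~1 and~2 of
Theorem~\ref{thm:main}.

\subsection{Leading constants}\label{ssec:constants}

Assume the hypotheses of part~3. For $N=2,4,8,\dots$, let \emph{stage} $N$ of a
recursion on $0..n$ consist of the calls at depth $\log_2N-1$ that split their
interval. There are at most $N/2$ of them, and none if $N\ge2n$. Their halves,
which we call pieces, have length at most $\lceil n/N\rceil$.

By the proof of Proposition~\ref{prop:cost}, in each of our recursions the
non-recursive work of stage $N$ is $O(N^{2-\omega}n^\omega)$, uniformly in $N$
and $n$. This is summable over $N$, and the calls on single indices cost
$O(n^2)$ in all. We may therefore bound the leading constant of each stage
separately and add, using
\[
\sum_NN^{1-\omega}=\frac2{2^\omega-2},\qquad
\sum_NN^{2-\omega}=\frac4{2^\omega-4}.
\]

Table~\ref{tab:constants} counts products and solves whose dimensions are all
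at most $\lceil n/N\rceil$. Such a product contributes $C_\omega N^{-\omega}$.
Such a solve contributes $\tau N^{-\omega}$, where $\tau$ is the constant found
in the first line.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Routine&Work in stage $N$&Leading constant\\
\midrule
\trsm, $B$ of order $n$&$N^2/2$ products
  &$\tau=\frac{2C_\omega}{2^\omega-4}$\\
\elim&$N/2$ solves, $N^2/4$ products
  &$\frac{\tau}{2^\omega-2}+\frac{C_\omega}{2^\omega-4}=2^\omega\kappa$\\
$U_1^{-1}$&$N$ solves&$\frac{2\tau}{2^\omega-2}=4\kappa$\\
$(LU_1)^{-1}$&$3N$ solves, $N/2$ products
  &$\frac{6\tau+C_\omega}{2^\omega-2}=(2^\omega+8)\kappa$\\
\bottomrule
\end{tabular}
\caption{Upper bounds for nonsingular matrices of order $n$.}
\label{tab:constants}
\end{table}

In \trsm, the product made by each call splits by rows into $N$ small products.
In \elim every row is a pivot row, so $s=p$ and $k=h$ at the update. The
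columns $h..n$ consist of $N-1,N-3,\dots,1$ pieces in the successive calls,
which makes $N^2/4$ small products. The last two lines are read off the proof
of Proposition~\ref{prop:transf}. The three constants of part~3 are the second
line, its sum with the third, and its sum with the fourth. This completes the
proof of Theorem~\ref{thm:main}.

These constants agree with those of \citet{JPS13}. They are $2/3$, $1$ and $2$
for $(\omega,C_\omega)=(3,2)$, and $2.8$, $4.4$ and $8.8$ for
$(\omega,C_\omega)=(\log_27,6)$.

With classical multiplication, levels also give a count for every shape and
rank. The updates spend $2(n-1-t)$ operations to take a row from level $t$ to
level $t+1$, and they do so only for the at most $m-1-t$ rows below $i_t$.
Including the divisions, \elim performs at most
\[
\sum_{t<r}(2m-2t-1)(n-1-t)\le\int_0^r2(m-x)(n-x)\,dx
=2mnr-(m+n)r^2+\tfrac23r^3
\]
arithmetic operations.

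\subsection{Comparison with earlier proofs}

\paragraph*{Correctness}
The row halving and the update in Algorithm~\ref{alg:elim} are those of
\citet{JPS13}, and go back to \citet{BH74} and \citet{IMH82}. It is also well
known that recursive elimination can be seen as a schedule for the updates of
the iterative method \citep[see][]{Tol97,DPS17}, and \citet{ABP11} track
delayed updates explicitly in an iterative base case. Here that view supplies
the whole proof, including the storage layout.

The algorithm of \citet{JPS13} applies the permutation returned by each half to
the other half, composes the two, shifts a block of $U$ upwards, and has
separate branches for a first half of rank $0$ or $n$. For the identity $A=CUP$
they refer to \citet{Jea06}. \citet{Sol25} combines two factorizations, and
\citet{DPS13} combine four, each with row and column permutations. None of
these steps occurs above, where~\eqref{eq:level} is checked against three
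elementary operations. The algorithm of \citet{DPS13} does give more, namely
both rank profiles of every leading submatrix.

\paragraph*{Complexity}
Following \citet{Sto00}, \citet{JPS13} take $m$ to be a power of two, introduce
the rank of every slice at every depth, and sum depth by depth with the
inequality $a^{\omega-2}+b^{\omega-2}\le2^{3-\omega}(a+b)^{\omega-2}$.
\citet{DPS13} use the same inequality in an induction, also written for powers
of two. That inequality identifies the worst way to share the rank between the
halves. The induction only needs some constant-factor saving, and the lighter
half provides one even when the lengths are unequal. Passing to the lighter
child of a tree node is a familiar device elsewhere, for instance in
\citet{ST83}.

\section{Conclusion}

For $\omega>2$, the in-place and rank-sensitive computation of the \cupd
decomposition follows from two facts.
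\begin{enumerate}
\item Swaps preserve identity~\eqref{eq:level}, while updates and new pivots
raise its level. This gives the factorization, the echelon shape and the
storage layout together.
\item The lighter half of a block has at least a third of its rows and at most
half of its pivots. This gives the bound $O(mnr^{\omega-2})$ for all $m$ and
$n$.
\end{enumerate}
The bounds themselves are those of \citet{JPS13}. We have not revisited their
analysis of competing algorithms, and we make no claim about the effect of
immediate column swaps on running times in practice.

\begin{thebibliography}{99}

\bibitem[Albrecht et~al.(2011)]{ABP11}
Albrecht, M.R., Bard, G.V., Pernet, C., 2011. Efficient dense Gaussian
elimination over the finite field with two elements. arXiv:1111.6549.

\bibitem[Bunch and Hopcroft(1974)]{BH74}
Bunch, J.R., Hopcroft, J.E., 1974. Triangular factorization and inversion by
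fast matrix multiplication. Math. Comp. 28, 231--236.

\bibitem[Dumas et~al.(2008)]{DGP08}
Dumas, J.-G., Giorgi, P., Pernet, C., 2008. Dense linear algebra over word-size
prime fields: the FFLAS and FFPACK packages. ACM Trans. Math. Softw. 35(3).

\bibitem[Dumas et~al.(2013)]{DPS13}
Dumas, J.-G., Pernet, C., Sultan, Z., 2013. Simultaneous computation of the row
and column rank profiles. In: Proc. ISSAC 2013. arXiv:1301.4438.

\bibitem[Dumas et~al.(2017)]{DPS17}
Dumas, J.-G., Pernet, C., Sultan, Z., 2017. Fast computation of the rank
profile matrix and the generalized Bruhat decomposition. J. Symbolic Comput.
83, 187--210. arXiv:1601.01798.

\bibitem[Ibarra et~al.(1982)]{IMH82}
Ibarra, O.H., Moran, S., Hui, R., 1982. A generalization of the fast LUP matrix
decomposition algorithm and applications. J. Algorithms 3, 45--56.

\bibitem[Jeannerod(2006)]{Jea06}
Jeannerod, C.-P., 2006. LSP matrix decomposition revisited. Research report,
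LIP, \'Ecole normale sup\'erieure de Lyon. hal-02102348.

\bibitem[Jeannerod et~al.(2013)]{JPS13}
Jeannerod, C.-P., Pernet, C., Storjohann, A., 2013. Rank-profile revealing
Gaussian elimination and the CUP matrix decomposition. J. Symbolic Comput. 56,
46--68. Our comparisons refer to the preprint, arXiv:1112.5717.

\bibitem[Sleator and Tarjan(1983)]{ST83}
Sleator, D.D., Tarjan, R.E., 1983. A data structure for dynamic trees.
J. Comput. System Sci. 26, 362--391.

\bibitem[Solomonik(2025)]{Sol25}
Solomonik, E., 2025. Sparse LDL, LU, and inverse butterfly factorization via
tree decomposition. arXiv:2504.20305, Theorem~4.1 and Appendix~A.

\bibitem[Storjohann(2000)]{Sto00}
Storjohann, A., 2000. Algorithms for matrix canonical forms. Ph.D. thesis, ETH
Z\"urich.

\bibitem[Storjohann and Mulders(1998)]{SM98}
Storjohann, A., Mulders, T., 1998. Fast algorithms for linear algebra modulo
$N$. In: Proc. ESA '98, LNCS 1461, 139--150.

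\bibitem[Toledo(1997)]{Tol97}
Toledo, S., 1997. Locality of reference in LU decomposition with partial
pivoting. SIAM J. Matrix Anal. Appl. 18, 1065--1081.

\end{thebibliography}

\end{document}
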